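\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=30truemm]{geometry}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\LL}{\mathscr L}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A Sharp Lower Bound on the Free Energy of Bounded Models\\ with Many Optimal Probability Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When finitely many distributions in a model are optimal, Nagayasu and Watanabe showed that the average Bayesian free energy is reduced by $\mu\sqrt n$ to leading order, where $\mu$ is the expected maximum of a Gaussian process. They predicted that $\sqrt n$ is the extreme order in general. We determine how far the formula and the prediction extend to arbitrary compact families of optimal distributions whose log density ratios are continuous in the parameter and bounded by $B$. For every prior, sample size and inverse temperature $\beta$, the reduction is at most $\kappa(\beta B)\,\mu\,(n+1+\frac14\log n)^{1/2}$, with an explicit function $\kappa$. Examples show that $\kappa(\beta B)$ is best possible for every value of $\beta B$. It equals one exactly when $\beta B\le3$. Hence the coefficient $\mu$ is correct for all such families with priors of full support if and only if $\beta B\leq3$, and the predicted order is correct for a given family if and only if $\mu<\infty$.
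\end{abstract}

\section{Introduction}

The accuracy of Bayesian inference is measured by the free energy and the generalization loss. If the optimal distribution is unique and a variance condition holds, the free energy of an analytic model exceeds $n$ times the minimum loss by a term of order $\log n$ \cite{Wbook}. Without the variance condition it may fall below this level. Watanabe \cite{Wren} gave an example in which the reduction has order $n^{1/3}$.

Nagayasu and Watanabe \cite{NW} studied finitely many optimal distributions. Applying singular learning theory near each of them, they found a reduction $\mu\sqrt n$, where $\mu$ is the expected maximum of a Gaussian process on the optimal set. They predicted that $n^{1/2}$ for the free energy and $n^{-1/2}$ for the generalization loss are the extreme orders, and they asked what happens when the assumptions are removed.

Their term $\mu\sqrt n$ comes from the central limit theorem for the maximum likelihood. For a general infinite optimal set no uniform central limit theorem is available. However, the free energy is not a maximum. Selecting one of many distributions costs prior mass, and this cost may absorb the non-Gaussian part of the fluctuation.

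In this paper, we compute this balance exactly for bounded log density ratios. We prove a lower bound on the free energy that involves only the Gaussian process and the bound $B$. It does not depend on the prior, the number of optimal distributions, or any smoothness. We then construct models that attain its constant at every temperature. The cost of selection always absorbs the non-Gaussian part when $\beta B\le 3$, and it can fail to do so whenever $\beta B>3$.

\section{Main Result}

Let $X,X_1,X_2,\dots$ be independent with density $q(x)$ on $\RR^N$. Let $p(x|w)$ be a statistical model on a compact set $W\subset\RR^d$, and let the prior $\varphi$ be any probability measure on $W$. The free energy at inverse temperature $\beta>0$ is
\[
F_n(\beta)=-\frac1\beta\log\int\prod_{k=1}^np(X_k|w)^\beta\,\varphi(dw).
\]
We write $G_n=-\EE_X[\log p(X|X^n)]$ for the generalization loss of the predictive distribution at $\beta=1$. It satisfies $\EE[G_n]=\EE[F_{n+1}(1)]-\EE[F_n(1)]$.

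Let $L(w)=-\EE_X[\log p(X|w)]$, which we assume finite. Let $L_0$ be its minimum, $K(w)=L(w)-L_0$, and $W_0=\{K=0\}$. Fix $w_*\in W_0$ and put
\[
Y(x,w)=\log\frac{p(x|w)}{p(x|w_*)}+K(w),\qquad S_n(w)=\sum_{k=1}^nY(X_k,w).
\]

\noindent{\bf Assumption.} For $x$ in a set of $q$-probability one, the log density ratio is uniformly bounded and is continuous in $w$. The constant $B>0$ satisfies
\begin{equation}\label{eq:B}
|Y(x,w)-Y(x,w')|\le B\qquad(w,w'\in W).
\end{equation}
If $W=W_0$, then \eqref{eq:B} reads $|\log p(x|w)-\log p(x|w')|\le B$. The assumption is in force throughout.

\medskip
Let $\LL(w)$ be the centered Gaussian process with the covariance of $Y(X,w)$, and let
\[
\mu=\EE\Big[\sup_{w\in W_0}\LL(w)\Big]\in[0,\infty].
\]
An expected supremum means the supremum of the expected maxima over finite subsets. In the setting of \cite{NW}, the leading terms are
\begin{equation}\label{eq:NW}
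\EE[F_n(\beta)]=nL_0-\mu\sqrt n+o(\sqrt n).
\end{equation}
Thus the object of study is the reduction
\begin{equation}\label{eq:Delta}
\Delta_n(\beta)=nL_0-\EE[F_n(\beta)]=\EE\Big[\frac1\beta\log\int e^{\beta(S_n(w)-nK(w))}\varphi(dw)\Big].
\end{equation}

Define $b_n=(n+1+\frac14\log n)^{1/2}$, so that $\sqrt n\le b_n\le\sqrt n+\frac12$, and define
\begin{equation}\label{eq:kappa}
g(u)=\frac{2(e^u-1-u)}{u^2},\qquad
\kappa(y)=\max_{0\le\theta\le1}\sqrt{(1-\theta)\,g(\theta y)},
\end{equation}
with $g(0)=1$. The function $\kappa$ is continuous. We have $g(u)=\sum_{k\ge0}2u^k/(k+2)!\le(1-u/3)^{-1}$ for $0\le u<3$, and $g'(0)=1/3$. Therefore
\[
\kappa(y)=1\quad(y\le3),\qquad\kappa(y)>1\quad(y>3).
\]

\begin{theorem}[Lower bound]\label{th:lower}
For every prior, every $\beta>0$ and every $n\ge1$,
\[
\EE[F_n(\beta)]\ \ge\ nL_0-\EE\Big[\sup_{w\in W}\big\{\kappa(\beta B)\,b_n\,\LL(w)-nK(w)\big\}\Big].
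\]
In particular, if $W=W_0$, then
\begin{equation}\label{eq:main}
\EE[F_n(\beta)]\ \ge\ nL_0-\kappa(\beta B)\,\mu\,\sqrt{n+1+\tfrac14\log n}.
\end{equation}
\end{theorem}

\begin{theorem}[Sharpness]\label{th:sharp}
Let $\beta,B,\eta>0$. There is a model satisfying the assumption, with $W=W_0=[0,1]$, the uniform prior and $0<\mu<\infty$, such that
\[
\liminf_{n\to\infty}\frac{\Delta_n(\beta)}{\sqrt n}\ \ge\ (\kappa(\beta B)-\eta)\,\mu .
\]
There is also a model satisfying the assumption with $W=W_0=[0,1]$ and $\mu=\infty$.
\end{theorem}

For the opposite bound, the prior must not neglect the optimal set. We use the condition
\begin{equation}\label{eq:prior}
\lim_{t\downarrow0}\ t\log\varphi(U\cap\{K\le t\})=0\quad\text{for every open set $U$ that meets $W_0$.}
\end{equation}
If $W=W_0$, it says that $\varphi$ has full support. It also holds if $K$ is Lipschitz and the prior mass of small balls is at least a power of the radius.

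\begin{theorem}[Range of validity]\label{th:range}
Assume \eqref{eq:prior}.
\begin{enumerate}
\item[(a)] If $W=W_0$, then
\[
\mu\le\liminf_{n\to\infty}\frac{\Delta_n(\beta)}{\sqrt n}\le\limsup_{n\to\infty}\frac{\Delta_n(\beta)}{\sqrt n}\le\kappa(\beta B)\,\mu .
\]
Each of the statements $\Delta_n(\beta)=O(n^{1/2})$ and $\EE[G_n]=L_0+O(n^{-1/2})$ is equivalent to $\mu<\infty$.
\item[(b)] If $\LL$ has continuous sample paths on $W$, where $W$ may be larger than $W_0$, then \eqref{eq:NW} holds for every $\beta$.
\end{enumerate}
\end{theorem}

By Theorems \ref{th:sharp} and \ref{th:range}(a), formula \eqref{eq:NW} holds for all models with $W=W_0$, $\mu<\infty$ and a prior of full support if and only if $\beta B\le3$.

The same threshold governs the remainder for a finite family. Note that $\mu\le B\sqrt{2\log m}$ for a family of $m$ distributions, so the terms $\mu/2$ below are of lower order in $m$.

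\begin{theorem}[Finite families]\label{th:finite}
Let $W=W_0$ consist of $m$ points, with the uniform prior. Put $M_n=\EE[\max_wS_n(w)]$ and $R_n=\EE[F_n(\beta)]-nL_0+\mu\sqrt n$. For every $n\ge1$,
\begin{align}
-2B\log m-\frac\mu2\ &\le\ M_n-\mu\sqrt n\ \le\ \frac B3\log m+\frac\mu2,\label{eq:max}\\
-\Big(\frac B3-\frac1\beta\Big)_+\log m-\frac\mu2\ &\le\ R_n\ \le\ \Big(2B+\frac1\beta\Big)\log m+\frac\mu2.\label{eq:rem}
\end{align}
The coefficient $B/3$ in \eqref{eq:max} cannot be decreased. If $\beta B>3$, neither can $B/3-1/\beta$ in \eqref{eq:rem}. The other two bounds have the correct order in $m$: both $\mu\sqrt n-M_n$ and $R_n$ can be as large as $(B/2-o(1))\log m$.
\end{theorem}

\section{Definitions and Notation}\label{sec:def}

In this section, we reduce the problem to random vectors and introduce the functions used in the proofs. For $h\in\RR^m$, write $\osc h=\max_ih_i-\min_ih_i$. Logarithms and quotients of vectors are taken coordinatewise.

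\medskip
\noindent{\bf The finite problem.} Let $Y$ be a bounded centered random vector in $\RR^m$ with $\osc Y\le B$ and covariance $V$. Let $S_n$ be the sum of $n$ independent copies, and let $\xi\sim N(0,V)$. For a positive probability vector $\varphi$, for $\epsilon=1/\beta$ and for $c>0$, define
\[
\ell(s)=\epsilon\log\sum_i\varphi_ie^{s_i/\epsilon},\qquad\Phi_c(z)=\EE\big[\max_i(z_i+c\xi_i)\big].
\]
Writing $\kappa=\kappa(\beta B)$, we shall prove
\begin{equation}\label{eq:finite}
\EE[\ell(s+S_n)]\le\Phi_{\kappa b_n}(s)\qquad(s\in\RR^m).
\end{equation}

We may assume that $V$ is positive definite. Indeed, adding independent symmetric signs of size $\eta$ to the coordinates replaces $V$ by $V+\eta^2I$ and $B$ by $B+2\eta$, and both sides of \eqref{eq:finite} are continuous as $\eta\to0$. The same reduction applies to \eqref{eq:max}. Then $\Phi_c(z)$ is smooth and jointly convex in $(c,z)$. Its gradient and Hessian in $z$ are denoted by $P(z)$ and $H(z)$.

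\begin{lemma}\label{lem:basic}
$P(z)$ is a positive probability vector, and each $\log P_i$ is concave. The numbers $\omega_{ij}=-H_{ij}$, $i\ne j$, are positive, and
\begin{equation}\label{eq:lap}
(Hh)_i=\sum_{j\ne i}\omega_{ij}(h_i-h_j),\qquad h^THh=\sum_{i<j}\omega_{ij}(h_i-h_j)^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:heat}
\partial_c\Phi_c(z)=c\,\tr(VH(z))=\frac{\Phi_c(z)-z\cdot P(z)}c .
\end{equation}
\end{lemma}

\begin{proof}
$P_i(z)$ is the probability that $c(\xi_j-\xi_i)\le z_i-z_j$ for all $j\neq i$. As a function of $z$, it is the convolution of a Gaussian density with the indicator of a convex cone. A convolution of log-concave functions is log-concave by Pr\'ekopa's theorem \cite{Prekopa}. For $j\ne i$, the number $-\partial_jP_i$ is the integral of a positive density over a facet of an orthant, so it is positive. Adding a constant to all coordinates of $z$ does not change $P$. Thus the rows of $H$ sum to zero, which gives \eqref{eq:lap}. The two equalities in \eqref{eq:heat} follow from Gaussian integration by parts and from the homogeneity of $\Phi$ in $(c,z)$.
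\end{proof}

Our potential is the infimal convolution of the Gaussian maximum and $\ell$,
\[
\Psi_c(s)=\inf_{z\in\RR^m}\{\Phi_c(z)+\ell(s-z)\}.
\]
Since $\Phi_c(z)\ge\max_iz_i$ and $\ell(0)=0$, we have
\begin{equation}\label{eq:sandwich}
\ell(s)\le\Psi_c(s)\le\Phi_c(s).
\end{equation}
Finally, we write $\psi(r)=r\log r-r+1$. We also note that $g(u)=2\int_0^1(1-\tau)e^{\tau u}d\tau$ is increasing and convex on $\RR$.

\section{Lower Bound and Asymptotic Properties of Free Energy}

In this section, we prove Theorems \ref{th:lower} and \ref{th:range} and the inequalities of Theorem \ref{th:finite}. The first step shows that $\Psi_c$ inherits the log-concavity in Lemma \ref{lem:basic}.

\begin{lemma}\label{lem:concave}
The infimum defining $\Psi_c(s)$ is attained at a point $z(s)$ that depends smoothly on $s$ and satisfies
\begin{equation}\label{eq:T}
z(s)+\epsilon\log\frac{P(z(s))}\varphi=s .
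\end{equation}
We have $\nabla\Psi_c(s)=P(z(s))$, and each function $s\mapsto\log P_i(z(s))$ is concave.
\end{lemma}

\begin{proof}
Let $T(z)=z+\epsilon\log(P(z)/\varphi)$. Its Jacobian is $DT=I+\epsilon\diag(P)^{-1}H$. Suppose $DT\,a=v$. By \eqref{eq:lap}, $(Ha)_i\le0$ at a smallest coordinate of $a$, and $(Ha)_i\ge0$ at a largest one. Hence
\begin{equation}\label{eq:mp}
\min_iv_i\le\min_ia_i\le\max_ia_i\le\max_iv_i .
\end{equation}
So $DT$ is everywhere invertible with a uniformly bounded inverse. By Hadamard's global inverse function theorem, $T$ is a diffeomorphism of $\RR^m$.

Put $z(s)=T^{-1}(s)$. Then $\nabla\ell(s-z(s))=P(z(s))$, so $z(s)$ is a critical point of the convex function being minimized, and hence a minimizer. The chain rule gives $\nabla\Psi_c(s)=P(z(s))$.

Now differentiate \eqref{eq:T} twice along a line in $s$. We obtain
\[
(DT\,z'')_i=-\epsilon\,(z')^T(\nabla^2\log P_i)\,z'\ \ge0 .
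\]
By \eqref{eq:mp}, $z_i''\ge0$ for all $i$. Thus $\log P_i(z(s))=\log\varphi_i+(s_i-z_i(s))/\epsilon$ is concave.
\end{proof}

The next lemma is the source of the constant $\kappa$. It bounds a finite increment of $\Psi_c$ by the Hessian of $\Phi_c$ at one point, with no third-order error.

\begin{lemma}\label{lem:step}
Let $\pi=P(z(s))$ and $H=H(z(s))$. If $\osc h\le B$, then
\[
\Psi_c(s+h)\le\Psi_c(s)+\pi\cdot h+\frac{\kappa^2}2\,h^THh .
\]
\end{lemma}

\begin{proof}
Adding a constant to $h$ changes both sides equally, so we assume $0\le h_i\le B$. Let $a$ and $u$ be the derivatives at $\tau=0$ of $z(s+\tau h)$ and of $\log P(z(s+\tau h))$. By \eqref{eq:T} and the chain rule,
\[
h=a+\epsilon u,\qquad\pi_iu_i=(Ha)_i .
\]
Lemma \ref{lem:concave} gives $P_i(z(s+\tau h))\le\pi_ie^{\tau u_i}$. Since $h_i\ge0$,
\begin{equation}\label{eq:incr}
\Psi_c(s+h)-\Psi_c(s)-\pi\cdot h\le\sum_i\pi_ih_i\int_0^1(e^{\tau u_i}-1)\,d\tau=\frac12\sum_i\pi_iu_i\,h_i\,g(u_i).
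\end{equation}

For each pair with $a_i>a_j$, send a flow $\omega_{ij}(a_i-a_j)$ from $i$ to $j$. This flow has no directed cycle, and its net outflow at $i$ is $\pi_iu_i$ by \eqref{eq:lap}. An acyclic flow is a positive combination of directed paths, each running from a vertex of positive net outflow to a vertex of negative net outflow \cite[Theorem 3.5]{AMO}. Let $\nu_\gamma$ be the weight of the path $\gamma$, and let $i(\gamma)$ and $j(\gamma)$ be its first and last vertices. Telescoping along the paths gives
\begin{equation}\label{eq:paths}
\sum_i\pi_iu_ih_ig(u_i)=\sum_\gamma\nu_\gamma\big\{h_{i(\gamma)}g(u_{i(\gamma)})-h_{j(\gamma)}g(u_{j(\gamma)})\big\}.
\end{equation}
By \eqref{eq:lap} and the Cauchy--Schwarz inequality on each path,
\begin{equation}\label{eq:CS}
h^THh\ge\sum_\gamma\nu_\gamma\sum_{(k,l)\in\gamma}\frac{(h_k-h_l)^2}{a_k-a_l}\ge\sum_\gamma\nu_\gamma\frac{(h_{i(\gamma)}-h_{j(\gamma)})^2}{a_{i(\gamma)}-a_{j(\gamma)}} .
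\end{equation}

It remains to compare the terms of one path, from $i$ to $j$. We have $u_i>0>u_j$. Put
\[
\alpha=a_i-a_j>0,\qquad v=u_i-u_j>0,\qquad\delta=h_i-h_j=\alpha+\epsilon v\in(0,B].
\]
Then
\begin{align*}
h_ig(u_i)-h_jg(u_j)&=\delta+h_i\{g(u_i)-1\}+h_j\{1-g(u_j)\}\\
&\le\delta+B\{g(u_i)-g(u_j)\}\\
&\le\delta+B\{g(v)-1\}\ \le\ \delta\,g(Bv/\delta).
\end{align*}
The first inequality holds because both braces in the first line are nonnegative. The second uses the convexity of $g$ and $u_j<0$. The third uses convexity and $\delta\le B$.

Take $\theta=\epsilon v/\delta\in(0,1)$. Then $Bv/\delta=\theta\beta B$ and $1-\theta=\alpha/\delta$. By \eqref{eq:kappa}, $\delta\,g(Bv/\delta)\le\kappa^2\delta^2/\alpha$. Combining this with \eqref{eq:incr}, \eqref{eq:paths} and \eqref{eq:CS} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Apply Lemma \ref{lem:step} with $h=Y$ and take the expectation. With $z=z(s)$, equation \eqref{eq:heat} gives
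\[
\EE[\Psi_c(s+Y)]\le\Psi_c(s)+\frac{\kappa^2}2\tr(VH)=\Psi_c(s)+\frac{\kappa^2}{2c}\,\partial_c\Phi_c(z).
\]
The convex function $(c',z')\mapsto\Phi_{c'}(z')+\ell(s-z')$ has gradient $(\partial_c\Phi_c(z),0)$ at $(c,z)$. Hence $\Psi_{c'}(s)\ge\Psi_c(s)+(c'-c)\partial_c\Phi_c(z)$ for all $c'>0$. It follows that
\begin{equation}\label{eq:super}
\EE[\Psi_c(s+Y)]\le\Psi_{c+\kappa^2/(2c)}(s)\qquad(c>0,\ s\in\RR^m).
\end{equation}

Set $c_0=\kappa/\sqrt2$ and $c_{k+1}=c_k+\kappa^2/(2c_k)$. The numbers $d_k=c_k^2/\kappa^2$ satisfy $d_1=2$ and $d_{k+1}=d_k+1+1/(4d_k)$. So $d_k\ge k+1$ for $k\ge1$, and therefore $d_n\le n+1+\frac14\log n=b_n^2$. Using \eqref{eq:sandwich} and iterating \eqref{eq:super},
\[
\EE[\ell(s+S_n)]\le\EE[\Psi_{c_0}(s+S_n)]\le\Psi_{c_n}(s)\le\Phi_{c_n}(s).
\]
By \eqref{eq:heat}, $\Phi_c$ is nondecreasing in $c$. This proves \eqref{eq:finite}.

For a prior supported on $w_1,\dots,w_m$, the theorem is \eqref{eq:finite} with $s_i=-nK(w_i)$. A general prior is a weak limit of finitely supported ones. For fixed $n$, the exponent in \eqref{eq:Delta} is uniformly bounded and continuous in $w$. Thus $\Delta_n(\beta)$ passes to the limit by bounded convergence.
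\end{proof}

The proof bounds the right side of \eqref{eq:Delta} for any continuous $K$ and any bounded centered $Y$ that is continuous in $w$ and satisfies \eqref{eq:B}. We use this form in the next proof.

\begin{proof}[Proof of Theorem \ref{th:range}]
First we show that \eqref{eq:prior} implies $\liminf\Delta_n(\beta)/\sqrt n\ge\mu$. Fix $w_1,\dots,w_k\in W_0$ and $\eta>0$. Choose open neighborhoods $U_i$ of $w_i$ on which $\|Y(\cdot,w)-Y(\cdot,w_i)\|_{L^2(q)}\le\eta$. Let $\varphi_{in}$ be the prior conditioned on $U_{in}=U_i\cap\{K\le\eta/\sqrt n\}$. By Jensen's inequality,
\[
\Delta_n(\beta)\ge\EE\Big[\max_i\int S_n\,d\varphi_{in}\Big]-\eta\sqrt n+\frac1\beta\min_i\log\varphi(U_{in}).
\]
The last term is $o(\sqrt n)$ by \eqref{eq:prior}. Also $\EE|\int S_nd\varphi_{in}-S_n(w_i)|\le\eta\sqrt n$. The central limit theorem, with bounded second moments, gives
\[
\liminf_{n\to\infty}\Delta_n(\beta)/\sqrt n\ge\EE[\max_i\LL(w_i)]-(k+1)\eta .
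\]
Let $\eta\to0$ and take the supremum over the finite sets.

(a) The upper limit follows from \eqref{eq:main}, and so does the equivalence for $\Delta_n$. If $\EE[G_n]=L_0+O(n^{-1/2})$, summation gives $\Delta_n(1)=O(\sqrt n)$, so $\mu<\infty$.

Conversely, let $\Lambda(S)=\log\int e^Sd\varphi$, which is convex in $S$. Then
\[
L_0-\EE[G_{n-1}]=\EE[\Lambda(S_n)]-\EE[\Lambda(S_{n-1})]\ge0
\]
by Jensen's inequality. The average of the $n$ leave-one-out sums is $(1-1/n)S_n$, so $\EE[\Lambda(S_{n-1})]\ge\EE[\Lambda((1-1/n)S_n)]$. Using the convexity of $t\mapsto\Lambda(tS_n)$, the bound $\EE[\Lambda(S_n)]\ge0$, and \eqref{eq:main} with $\beta=2$, we get
\[
0\le L_0-\EE[G_{n-1}]\le\frac{\EE[\Lambda(2S_n)-\Lambda(S_n)]}n\le\frac{2\kappa(2B)\,b_n\,\mu}n .
\]

(b) Let $\mathcal A_k$ be increasing finite $\sigma$-fields that generate the Borel sets of $\RR^N$. Put $Y_k(\cdot,w)=\EE_X[Y(\cdot,w)|\mathcal A_k]$, and let $S_{n,k}$ be the corresponding sum. Realize $\LL(w)$ as the integral of $Y(\cdot,w)$ against Gaussian white noise with intensity $q$, and define $\LL_k$ from $Y_k$ in the same way. Then $\LL_k$ is the conditional expectation of $\LL$ given the noise of the sets in $\mathcal A_k$. A continuous Gaussian process on $W$ has an integrable supremum norm. So martingale convergence in $C(W)$ gives $\eta_k:=\EE\|\LL-\LL_k\|_\infty\to0$.

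The function $Y-Y_k$ is centered, is continuous in $w$, and satisfies \eqref{eq:B} with $2B$. Applying Theorem \ref{th:lower} to it, with $K=0$, we obtain
\[
\Delta_n(\beta)\le\EE\big[\sup_W(S_{n,k}-nK)\big]+\kappa(2\beta B)\,b_n\,\eta_k .
\]
The process $S_{n,k}$ is a linear function of finitely many cell counts. Fix $t>0$, bound $nK$ from below by $t\sqrt nK$ for large $n$, and apply the finite-dimensional central limit theorem. This gives
\[
\limsup_{n\to\infty}\Delta_n(\beta)/\sqrt n\le\EE\big[\sup_W(\LL_k-tK)\big]+\kappa(2\beta B)\,\eta_k .
\]
As $t\to\infty$, the first term decreases to $\EE[\sup_{W_0}\LL_k]\le\mu$, by compactness. Let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:max} and \eqref{eq:rem}]
For the uniform prior,
\begin{equation}\label{eq:soft}
M_n-\beta^{-1}\log m\le\Delta_n(\beta)\le M_n .
\end{equation}
If $\beta\le3/B$, then \eqref{eq:main} gives $\Delta_n(\beta)\le\mu\sqrt n+\mu/2$. Taking $\beta=3/B$ in \eqref{eq:soft} yields the upper bound in \eqref{eq:max}.

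The quantity $\Delta_n(\beta)+\beta^{-1}\log m=\EE[\beta^{-1}\log\sum_we^{\beta S_n(w)}]$ is nonincreasing in $\beta$. For $\beta>3/B$, comparison with $\beta=3/B$ therefore gives the lower bound in \eqref{eq:rem}. The lower bound in \eqref{eq:max} is proved in the Appendix. With \eqref{eq:soft}, it gives the upper bound in \eqref{eq:rem}.
\end{proof}

\section{Examples}

In this section, we prove Theorem \ref{th:sharp} and the sharpness statements in Theorem \ref{th:finite}. The examples are built from binomial versions of Derrida's random energy model \cite{Derrida}.

Let $q$ be uniform on $[0,1]$. Given a centered function $Y(x,w)$ that is continuous in $w$ and satisfies $|Y|\le B$, define
\begin{equation}\label{eq:model}
p(x|w)=\begin{cases}\frac12e^{Y(x,w)-B}&(0\le x\le1),\\[1mm]
1-\frac12\int_0^1e^{Y(x',w)-B}dx'&(1<x\le2).\end{cases}
\end{equation}
This is a positive density on $[0,2]$, continuous in $w$. Since $L(w)=B+\log2$ for all $w$, we have $W=W_0$. The function $Y$ of Section 2 is $Y(x,w)-Y(x,w_*)$. This subtraction changes none of $\Delta_n$, $M_n$ and $\mu$, so it suffices to specify $Y$.

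\begin{lemma}\label{lem:bin}
Let $C_1,\dots,C_m$ be independent binomial variables with $k$ trials and success probability $\rho$. Suppose that $\rho\to0$, $\lambda=k\rho\to\infty$ and $(\log m)/\lambda\to\psi(r)$, where $r>1$. Then, for each $r'\in(1,r)$, the probability that $\max_iC_i\ge r'\lambda$ tends to one.
\end{lemma}

\begin{proof}
For $l=\lceil r'\lambda\rceil$, Stirling's formula gives
\[
\Pr(C_1=l)\ge\frac{((k-l)\rho)^l}{l!}(1-\rho)^k=\exp\{-\lambda\psi(r')+o(\lambda)\}.
\]
Since $\psi(r')<\psi(r)$, we have $m\Pr(C_1=l)\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Fix $J\ge2$. For $j\ge J$, let $m_j=\lfloor e^{j^4}\rfloor$, and choose disjoint intervals $A_j\subset[0,1]$ of length $j^{-2}$. Choose sets $A_{ji}\subset A_j$, $1\le i\le m_j$, that are independent conditionally on $A_j$, each with conditional probability $j^{-2}$.

In $W=[0,1]$, choose disjoint intervals $I_{ji}$ of length $j^{-2}/m_j$. Choose continuous functions $\chi_{ji}:W\to[0,1]$ that vanish outside $I_{ji}$ and equal one on half of $I_{ji}$. Put
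\[
Y_{ji}=B\,(1_{A_{ji}}-j^{-2}1_{A_j}),\qquad Y(x,w)=\sum_{j,i}\chi_{ji}(w)Y_{ji}(x).
\]
For $x\in A_j$, this is a finite sum with values in $[-Bj^{-2},B(1-j^{-2})]$. For other $x$ it is zero. Hence the assumption holds with the constant $B$.

First we bound $\mu$. The variables $Y_{ji}(X)$ are uncorrelated, with variances $\sigma_j^2=B^2j^{-4}(1-j^{-2})$. The corresponding Gaussian variables $\xi_{ji}$ are independent, and $\mu=\EE[\sup_{j,i}(\xi_{ji})_+]>0$. Since $\EE[(\xi_{ji}-t)_+]\le\sigma_je^{-t^2/(2\sigma_j^2)}$ for $t\ge0$, the choice $t=\sqrt2B$ gives
\begin{equation}\label{eq:mu}
\mu\le\sqrt2B+\sum_{j\ge J}m_j\sigma_je^{-j^4}\le\sqrt2B+\frac B{J-1}.
\end{equation}

Next we bound $\Delta_n$. Fix $r>1$. For large $n$, take $j=\lceil(n\psi(r))^{1/8}\rceil$ and $\lambda=nj^{-4}$. Then
\[
\lambda\sim\sqrt{n/\psi(r)},\qquad\log m_j\sim\lambda\psi(r).
\]
The number $k$ of observations in $A_j$ satisfies $kj^{-2}/\lambda\to1$ in probability. Given $k$, the numbers $C_i$ of observations in $A_{ji}$ are independent binomial variables with parameters $k$ and $j^{-2}$. Where $\chi_{ji}=1$, we have $S_n(w)=B(C_i-kj^{-2})$. Also, $S_n=0$ on a set of prior mass at least $1/3$. Thus
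\[
\frac1\beta\log\int e^{\beta S_n}d\varphi\ge\max\Big\{-\frac{\log3}\beta,\ B\max_i(C_i-kj^{-2})-\frac{\log(2j^2m_j)}\beta\Big\}.
\]
The right side is bounded below by a constant, so Lemma \ref{lem:bin} yields, with $y=\beta B$,
\[
\liminf_{n\to\infty}\frac{\Delta_n(\beta)}{\sqrt n}\ge B\,\frac{r-1-\psi(r)/y}{\sqrt{\psi(r)}} .
\]

The model does not depend on $r$, so we may optimize over $r$. Let $r=e^u$ with $u=\theta y$ and $0<\theta<1$. Then $r-1=ug(u)/2+\psi(r)/u$. By the inequality of arithmetic and geometric means,
\[
r-1-\frac{\psi(r)}y=\frac{ug(u)}2+\frac{(1-\theta)\psi(r)}u\ge\sqrt{2\psi(r)\,(1-\theta)\,g(\theta y)} .
\]
Therefore $\liminf\Delta_n(\beta)/\sqrt n\ge\sqrt2B\,\kappa(y)$. By \eqref{eq:mu}, a large $J$ gives the first statement.

For the second statement, use $m_j=\lfloor e^{j^5}\rfloor$ instead. Then $\mu\ge\EE[\max_i\xi_{ji}]\sim B\sqrt{2j}$ as $j\to\infty$, so $\mu=\infty$.
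\end{proof}

\begin{proof}[Proof of sharpness in Theorem \ref{th:finite}]
Let $A_1,\dots,A_m\subset[0,1]$ be independent events of probability $\rho=n^{-1/2}$, and let $\lambda=n\rho$. In \eqref{eq:model}, take $Y(\cdot,i)=\pm B(1_{A_i}-\rho)$, with the same sign for all $i$. As $n,m\to\infty$, we have $\mu\sqrt n\sim B\sqrt{2\lambda\log m}$.

For the plus sign, let $\log m\sim\lambda\psi(r)$ with $r>1$. Lemma \ref{lem:bin} and $S_n\ge-B\lambda$ give $M_n\ge B\lambda(r-1-o(1))$. Hence
\[
\liminf_{n\to\infty}\frac{M_n-\mu\sqrt n}{\log m}\ge B\,\frac{r-1-\sqrt{2\psi(r)}}{\psi(r)} .
\]
Since $\psi(1+t)=t^2/2-t^3/6+O(t^4)$, the right side tends to $B/3$ as $r\downarrow1$. By \eqref{eq:soft}, the coefficient $B/3-1/\beta$ is also sharp.

For the minus sign, let $\log m\sim2\lambda$. Then $\Delta_n(\beta)\le M_n\le B\lambda$, whereas $\mu\sqrt n\sim2B\lambda$. So $R_n\ge\mu\sqrt n-M_n\ge(B/2-o(1))\log m$.
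\end{proof}

\section{Discussion}

The number 3 has a simple explanation. Among $m$ distributions, skewness of the log likelihood can raise the expected maximum above its Gaussian value by $(B/3)\log m$. Selecting one of them costs $\beta^{-1}\log m$. For a fixed finite family, both terms lie inside the $O(1)$ remainder of \cite{NW}. An infinite family with finite $\mu$ can offer $\exp(c\sqrt n)$ effective candidates at every sample size, and then both terms have the leading order. Our examples are not analytic and have infinitely many optimal distributions. They mark the limits of the result of \cite{NW} and do not contradict it. By Theorem \ref{th:range}(b), a discontinuous Gaussian process is necessary for \eqref{eq:NW} to fail under our assumption and \eqref{eq:prior}.

The closest classical result is the maximal form of Bernstein's inequality \cite{BLM}. For centered coordinates bounded by $B$ with variances at most $\sigma^2$, it gives $M_n\le\sigma\sqrt{2n\log m}+(B/3)\log m$. The function $g$ is the one in Bennett's inequality. These bounds ignore correlations. Generic chaining \cite{Talagrand} takes them into account and gives $M_n\le C\mu\sqrt n+CB\log m$, but its universal constant cannot identify the coefficient of $\sqrt n$. The bound \eqref{eq:max} has the Gaussian width with coefficient one together with Bernstein's coefficient $1/3$. Bounds on Gaussian soft maxima and on information-constrained suprema, up to universal constants, are given by Chu and Raginsky \cite{CR} and by Liu \cite{Liu}.

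Additive comparisons of expected maxima were obtained for canonical processes by Talagrand and sharpened by Sharma; see \cite{Sharma}. For sums of $n$ terms of unit size, their errors grow like $n^{1/4}$ or $n^{1/3}$. Recent work treats Gaussian approximation over rectangles, including the case of unrestricted correlations \cite{GZ,CCKK,Opt}, and we do not claim that the order in $n$ of \eqref{eq:max} is new by itself. What is needed here is the exact constant, and a bound such as \eqref{eq:finite} in which the number of coordinates does not appear at all.

Several ingredients of the proof have earlier sources. The Gaussian-smoothed maximum and the sign pattern of its Hessian are used in online learning by Abernethy, Lee, Sinha and Tewari \cite{ALST}. Gao and Zhang \cite{GZ} use the convexity of the regions on which a given coordinate is maximal. The estimate \eqref{eq:CS} is a standard argument for electrical networks. The functional $\Omega$ in the Appendix is the dual form of the maximal correlation with a Gaussian vector, which goes back to Fernique and is used in \cite{Liu}. To our knowledge, Lemmas \ref{lem:concave} and \ref{lem:step} and the resulting constant $\kappa$ are new.

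\section{Conclusion}

For continuous families of optimal distributions with log density ratios bounded by $B$, we proved that the free energy falls below $nL_0$ by at most $(\kappa(\beta B)+o(1))\mu\sqrt n$, and that $\kappa(\beta B)$ cannot be improved. For priors of full support, the coefficient of Nagayasu and Watanabe is valid for all such families exactly when $\beta B\le3$, and their predicted orders are valid exactly when $\mu<\infty$. Two questions remain open. One is the corresponding theory for unbounded log density ratios. The other is the best coefficient on the left side of \eqref{eq:max}, which we have placed between $B/2$ and $2B$.

\section*{Appendix}

We prove $M_n\ge\mu(\sqrt n-\frac12)-2B\log m$. We use the notation of Section \ref{sec:def}, with $V$ positive definite and $\mu=\Phi_1(0)$. For a probability vector $\pi$, define
\[
\Omega(\pi)=\inf_z\{\Phi_1(z)-\pi\cdot z\}.
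\]
This function is upper semicontinuous and takes values in $[0,\mu]$. It equals $\mu$ at $\pi=\nabla\Phi_1(0)$. Coordinates with $\pi_i=0$ may be deleted without changing its value, by letting $z_i\to-\infty$. By homogeneity, convexity and \eqref{eq:heat}, for $P=\nabla\Phi_c$,
\begin{equation}\label{eq:Omega}
c\,\Omega(P(z))=\Phi_c(z)-z\cdot P(z)=c^2\tr(VH(z)).
\end{equation}
Every positive $\pi$ has the form $P(z)$. Indeed, $\Phi_c(z)-\pi\cdot z$ is unchanged by adding constants to $z$ and is at least $(\min_i\pi_i)\osc z$, so it has a minimizer.

For $t\ge0$, define
\[
\Gamma(t,s)=\max_\pi\Big\{\pi\cdot s+\sqrt t\,\Omega(\pi)+2B\sum_i\pi_i\log\pi_i\Big\}.
\]
Then $\Gamma(0,s)=\max_is_i$ and $\Gamma(n,0)\ge\mu\sqrt n-2B\log m$. We claim that, for $t>0$ and any maximizer $\pi$ at $(t,s)$,
\begin{equation}\label{eq:sub}
\EE[\Gamma(t,s+Y)]-\Gamma(t,s)\ge\frac{\Omega(\pi)}{2\sqrt t}.
\end{equation}

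\noindent{\bf Optimality conditions.} Delete the coordinates with $\pi_i=0$. This preserves $\Gamma(t,s)$ and can only decrease $\Gamma(t,s+Y)$. Put $c=\sqrt t$, and write $\pi=P(z)$ and $H=H(z)$. By \eqref{eq:Omega}, the function
\[
z'\mapsto\Phi_c(z')+P(z')\cdot\{s-z'+2B\log P(z')\}
\]
is maximal at $z$. Its gradient is $H(z')\{s-z'+2B\log P(z')\}$. By \eqref{eq:lap}, the kernel of each $H(z')$ consists of the constant vectors. Hence $s-z+2B\log\pi$ is a constant vector, and the Hessian at $z$ is $-H+2B\,H\diag(\pi)^{-1}H$. Its diagonal entries are nonpositive, so $H_{ii}\le\pi_i/(2B)$.

Let $\osc h\le B$ and $u_i=(Hh)_i/\pi_i$. Then $\sum_i\pi_iu_i=0$ and $|u_i|\le BH_{ii}/\pi_i\le\frac12$. Test the maximum defining $\Gamma(t,s+h)$ with $P(z+h)$, and put $r_i=P_i(z+h)/\pi_i$. We get
\begin{equation}\label{eq:test}
\Gamma(t,s+h)-\Gamma(t,s)\ge\Phi_c(z+h)-\Phi_c(z)+2B\sum_i\pi_i\psi(r_i).
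\end{equation}

\noindent{\bf One-step estimate.} Lemma \ref{lem:basic} gives $P_i(z+\tau h)\le\pi_ie^{\tau u_i}$. Shift $h$ so that $-B\le h_i\le0$. Integrating in $\tau$ and using $u(g(u)-1)\ge0$,
\begin{equation}\label{eq:loss}
\Phi_c(z+h)-\Phi_c(z)-\pi\cdot h\ge\frac12\sum_i\pi_ih_iu_ig(u_i)\ge\frac12h^THh-\frac B2\sum_i\pi_iu_i(g(u_i)-1).
\end{equation}
Since $\psi$ is convex, $r_i\le e^{u_i}$ and $u_i\le\frac12$, we have $\psi(r_i)\ge\psi(e^{u_i})-\frac12(e^{u_i}-r_i)$. Also $\sum_i\pi_ir_i=\sum_i\pi_i(1+u_i)$. Thus
\begin{equation}\label{eq:gain}
2\sum_i\pi_i\psi(r_i)\ge\sum_i\pi_i\{2\psi(e^{u_i})-(e^{u_i}-1-u_i)\}.
\end{equation}
For $|u|\le\frac12$, Jensen's inequality for the density $2\tau$ on $[0,1]$ gives
\begin{align*}
2\psi(e^u)-(e^u-1-u)-\frac u2(g(u)-1)
&=u^2\int_0^1\Big\{2\tau-(1-\tau)-\frac{(1-\tau)^2}2\Big\}e^{\tau u}d\tau\\
&\ge u^2\Big\{e^{2u/3}-\frac23\max(1,e^u)\Big\}\ge0,
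\end{align*}
because $e^{-1/3}>2/3$. Hence \eqref{eq:test}, \eqref{eq:loss} and \eqref{eq:gain} imply
\[
\Gamma(t,s+h)-\Gamma(t,s)\ge\pi\cdot h+\tfrac12h^THh .
\]
Taking $h=Y$, averaging, and using \eqref{eq:Omega}, we obtain \eqref{eq:sub}.

\medskip
\noindent{\bf Summation.} The function $\Gamma(t,s)$ is $\mu$-Lipschitz in $\sqrt t$, so it is absolutely continuous in $t$. Wherever its derivative exists, that derivative equals the right side of \eqref{eq:sub}. Therefore the functions $\gamma_k(t)=\EE[\Gamma(t,S_k)]$ are absolutely continuous and satisfy $\gamma_k'\le\gamma_{k+1}-\gamma_k$ almost everywhere. They grow at most linearly in $k$, and $|\gamma_k'|\le\mu/(2\sqrt t)$. Termwise differentiation shows that
\[
t\mapsto\sum_{k\ge0}e^{-(n-t)}\frac{(n-t)^k}{k!}\gamma_k(t)
\]
is nonincreasing on $[0,n]$. Comparing the endpoints, for a Poisson variable $Q$ with mean $n$,
\[
\EE[M_Q]\ge\Gamma(n,0)\ge\mu\sqrt n-2B\log m .
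\]

By Jensen's inequality, $M_k$ is nonnegative and nondecreasing. The ratio $M_k/k$ is nonincreasing, because a sample mean is the average of its leave-one-out means. Hence
\[
\EE[M_Q]\le M_n\Big(1+\frac{\EE[(Q-n)_+]}n\Big)\le M_n\Big(1+\frac1{2\sqrt n}\Big).
\]
The last two displays give $M_n\ge\mu(\sqrt n-\frac12)-2B\log m$.

\end{document}
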